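# Posterior contraction on compact sets in Gaussian process regression with unrestricted tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Vaart and van Zanten expected that a squared-exponential Gaussian process posterior on $\mathbb R^d$ contracts on compact sets even if the tails of the true function are unrestricted. We disprove this in random design regression and determine the exact cost of the tails. Let the covariate density $\rho$ be log-concave with regular tails, and let the true function be locally $\alpha$-smooth and bounded by $\exp(\rho^{-\theta})$. For $\theta<2/d$, the best local contraction exponent, over all hyperpriors and data-driven choices of bandwidth, is
$$\min\Big\{\frac{\alpha}{2\alpha+d},\ \frac1{2+2\theta d},\ \frac{2-\theta d}{4}\Big\}.$$
One rule attains it without knowing $\alpha$ or $\theta$. For $\theta>2/d$, every choice of bandwidth is inconsistent. The usual Gamma hyperprior fails at much slower growth. The main tool is a Harnack-type inequality for the residuals of the posterior mean, which holds for every true function and is uniform in the bandwidth.

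## 1 Introduction

On a bounded domain, the squared-exponential Gaussian process (GP) prior is well understood. Its posterior attains the minimax rate up to logarithms after a deterministic rescaling [18], and it does so adaptively under a Gamma hyperprior [19]. Rates in integrated and uniform norms for Gaussian priors and kernel ridge regression appear in [5, 12, 21].

The prior, however, is defined on all of $\mathbb R^d$. Van der Vaart and van Zanten [19, Section 1] observed that consistency on the whole space should require a restriction on the tails of the true function. Without such a restriction they still expected contraction, at some rate, on compact subsets, and they noted that even consistency was unknown. Bhattacharya and Pati [1] took up the first part of this remark in the model
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\rho,\quad \xi_i\sim \mathrm N(0,1),\qquad i=1,\dots,n,\tag{1}$$
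where all $X_i,\xi_i$ are independent. They studied contraction in $L^2(\rho)$ for square-integrable $f_0$. Later work with Gaussian covariates, such as [7, 11], also assumes global bounds on $f_0$. We know of no earlier result on the second part of the remark.

This article settles the second part for model (1). Any estimator that discards remote observations is unaffected by the tails, so the question is how much of the remote data a GP posterior lets through. With inverse bandwidth $a$, we show that an observation at a remote point $x$ is damped by at least
$$\exp\big[-\max\{a,\ a^2(n\rho(x))^{-1/d}\}\big],$$
up to arbitrarily small powers of $n$ in the exponent. We prove matching lower bounds at the two locations that determine the rate: where $n\rho(x)$ is about $a^d$, and at the edge of the sample. Large tails therefore force a large $a$, which in turn inflates the posterior variance. This trade-off produces the exponent in the abstract.

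The upper bounds use the conjugation method of Combes and Thomas [3] and a percolation argument. They quantify a form of the screening effect studied by Stein [13]. Our local analysis borrows the approximating functions of [19] and the selection rule of Lepski [8]. Polynomial estimates on small cells, which we use for the variance, also appear in the work of Hou and Li [5] on a cube.

The lower bounds are harder. The smoothing weights oscillate, and a data-driven bandwidth could conceivably be tuned to make them cancel. Analytic continuation, which also underlies the non-locality of the variance discussed by Karvonen and Oates [6], gives a transmission factor of only about $e^{-a^2}$. To reach $e^{-a}$, we show that a cancellation determines the positions of two design points once the bandwidth is given. A one-parameter family of bandwidths is very unlikely to meet both constraints. Resampling a few variables in this way is reminiscent of Wegner's estimate [20], and the count over bandwidths follows the covering arguments of tame geometry [22].

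## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Cubes are closed and parallel to the axes. An arbitrary cube $B\subset\mathbb R^d$ is fixed throughout, and $B^t$ is its closed $t$-neighborhood. The Lebesgue $L^2$ norm and the supremum norm on $B$ are $\|\cdot\|_{2,B}$ and $\|\cdot\|_{\infty,B}$.

Positive constants $c,C$ may change between lines. They may depend on $d,\rho,B$ and other fixed parameters, but not on $n$, the bandwidth or the data. We always take $n$ sufficiently large. "With high probability" means with probability tending to one, and $\mathbb E_0$ is expectation under (1).

### 2.1 The squared-exponential posterior

Let $K_a(x,x')=\exp(-a^2|x-x'|^2)$, with reproducing kernel Hilbert space $(\mathbb H_a,\|\cdot\|_a)$. For any $y\in\mathbb R^d$, the functions
$$(2^{|\nu|}/\nu!)^{1/2}\,\zeta^\nu e^{-|\zeta|^2},\qquad \zeta=a(x-y),\quad \nu\in\mathbb N_0^d,\tag{2}$$
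form an orthonormal basis of $\mathbb H_a$ [14]. Here $|\nu|=\sum_j\nu_j$. By Cauchy–Schwarz, every $h\in\mathbb H_a$ extends to an entire function, and
$$|h(z)|\le\|h\|_a e^{2a^2|\operatorname{Im}z|^2}\quad(z\in\mathbb C^d),\qquad |h(x)-h(x')|\le\sqrt2\,a\|h\|_a|x-x'|\quad(x,x'\in\mathbb R^d).\tag{3}$$
The second bound shows that, for $0<\tau\le1$,
$$\|h\|_a\le H,\quad\|h\|_{\infty,B}\ge\tau H\quad\Longrightarrow\quad\|h\|_{2,B}\ge cH\tau\{\tau/(1+a)\}^{d/2}.\tag{4}$$

As in [1], the error variance is known and equals the prior variance; we normalize both to one. Let $\Pi_a(\cdot\mid Y,X)$ be the posterior under the $\mathrm{GP}(0,K_a)$ prior. Put $G=(K_a(X_i,X_j))_{i,j}$, $P=(I+G)^{-1}$ and $R=PY$. The posterior covariance and mean are
$$k_a(x,x')=K_a(x,x')-\sum_{i,j}K_a(x,X_i)P_{ij}K_a(X_j,x'),\qquad m_a=\sum_jR_jK_a(\cdot,X_j)=\sum_iY_ik_a(\cdot,X_i).$$
Thus $R_i=Y_i-m_a(X_i)$ is the $i$th residual and $k_a(x,X_i)=\sum_jK_a(x,X_j)P_{ji}$. Also $|R|\le|Y|$ and $\|m_a\|_a\le|Y|$.

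Define $S$ on $\mathbb H_a$ by $Sh=\sum_ih(X_i)K_a(\cdot,X_i)$. Then $0\preceq S\preceq nI$ and $k_a(\cdot,x)=(I+S)^{-1}K_a(\cdot,x)$. We use the standard variational formulas
$$k_a(x,x)=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_a^2+\sum_ih(X_i)^2},\qquad w^{\mathrm T}Pw=\min_h\Big\{\|h\|_a^2+\sum_i(w_i-h(X_i))^2\Big\}.\tag{5}$$

A *bandwidth rule* is a sequence of data-dependent probability measures $\pi_n(da\mid Y,X)$ on $(0,\infty)$. Its posterior is
$$\Pi(\cdot\mid Y,X)=\int\Pi_a(\cdot\mid Y,X)\,\pi_n(da\mid Y,X).$$
This covers deterministic rescaling, every hyperprior on $a$, empirical Bayes and cross-validation.

## 3 Local contraction in random design GP regression

We make one assumption on the covariates and one on the true function.

**(A1)** $\rho=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex and $\sup_{|u|\le1}|V(x+u)-V(x)|=o(V(x))$ as $|x|\to\infty$.

**(T1)** For some $\alpha,\theta>0$ and $L\ge1$, the measurable function $f_0$ belongs to
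$$\mathcal F(\alpha,\theta,L)=\big\{f:\ \|f\|_{C^\alpha(B^3)}\le L,\ \ |f(x)|\le L\exp\{\rho(x)^{-\theta}\}\text{ for all }x\big\}.$$

Assumption (A1) holds for Gaussian, Laplace and logistic covariates, and it is in force from now on. Assumption (T1) requires no smoothness away from $B$, and it does not imply that $f_0$ is $\rho$-integrable. Define
$$\kappa(\theta)=\max\Big\{\frac{\theta}{1+\theta d},\frac\theta2\Big\},\qquad s(\theta)=\frac{1-d\kappa(\theta)}2=\min\Big\{\frac1{2+2\theta d},\frac{2-\theta d}4\Big\}.$$

Let $\mathcal A_n$ be the set of powers of two in $[1,n^{1/d}/\log^4n]$, and put $t_a=(a^d/n)^{1/2}\log^{4d+1}n$. Our adaptive rule is
$$\hat a=\min\{a\in\mathcal A_n:\ \|m_a-m_b\|_{\infty,B}\le2t_b\ \text{ for all } b\in\mathcal A_n,\ b\ge a\}.$$

**Theorem 3.1.** *Let $\theta<2/d$, and let $\kappa\in(\kappa(\theta),1/d)$ satisfy $\kappa\ge1/(2\alpha+d)$. For $a=n^\kappa$, and also for $a=\hat a$,*
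$$\sup_{f_0\in\mathcal F(\alpha,\theta,L)}\mathbb E_0\,\Pi_a\big(\|f-f_0\|_{\infty,B}>Cn^{-(1-\kappa d)/2}\log^{4d+1}n\ \big|\ Y,X\big)\to0.$$

For the converse, define
$$p_n(u)=\mathbb E_0\sup_{a>0}\Pi_a(\|f-f_0\|_{2,B}\le u\mid Y,X).$$
The supremum is inside the expectation. A bound on $p_n$ therefore applies to every bandwidth rule, even one that knows $f_0$.

**Theorem 3.2.**

*(i) For each $\theta\in(0,2/d)$ there is a function $f_0\in C^\infty(\mathbb R^d)$, lying in $\mathcal F(\alpha,\theta,1)$ for all $\alpha$, and a subsequence along which $p_n(n^{-t})\to0$ for every $t>s(\theta)$.*

*(ii) Let $f_0\ge0$ be any function that is bounded on $B$ and satisfies $\log f_0\ge c\rho^{-\theta}$ within distance one of some half-line. If $\theta\le2/d$, then $p_n(n^{-t})\to0$ for every $t>(2-\theta d)/4$. If $\theta>2/d$, then $p_n(c_0)\to0$ for a constant $c_0>0$, so every bandwidth rule is inconsistent on $B$.*

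**Corollary 3.3.** *Let $\theta<2/d$, and let $\|\cdot\|$ be either $\|\cdot\|_{2,B}$ or $\|\cdot\|_{\infty,B}$. Consider the exponents $t$ for which some bandwidth rule satisfies*
$$\sup_{f_0\in\mathcal F(\alpha,\theta,L)}\mathbb E_0\Pi(\|f-f_0\|>n^{-t}\mid Y,X)\to0.$$
*Their supremum is $\min\{\alpha/(2\alpha+d),\,s(\theta)\}$, and $\hat a$ attains every smaller exponent.*

*Proof.* For attainability, let $\kappa$ decrease to $\max\{\kappa(\theta),1/(2\alpha+d)\}$ in Theorem 3.1. Theorem 3.2(i) excludes $t>s(\theta)$. Finally, under contraction at rate $n^{-t}$, the center of a ball of radius $n^{-t}$ with posterior mass above $1/2$ estimates $f_0$ at the same rate. Stone's minimax bound (Lemma B.4) thus excludes $t>\alpha/(2\alpha+d)$. ∎

**Remark 3.1.** The minimax exponent survives exactly when $\theta\le\min\{1/(2\alpha),\,2/(2\alpha+d)\}$. Under strict inequality, the classical choice $a=n^{1/(2\alpha+d)}$ gives the minimax rate up to a logarithmic factor.

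**Remark 3.2.** The results identify exponents, not logarithmic factors. At $\theta=2/d$ they exclude polynomial rates but leave consistency open. The lower bounds concern one stationary prior fitted to all the data, and do not apply to independent local fits as in [16].

### 3.1 Screening of remote observations

Theorem 3.1 rests on two deterministic estimates. The first holds for every design, and the second improves on it where the design is sparse. A *$\delta$-chain* is a sequence of design points with distinct indices whose successive distances are at most $\delta$.

**Lemma 3.4.** *Let $n\ge4$ and $a>0$.*

*(i) For all $i,j,x,x'$,*
$$|P_{ij}|\le2e^{-a|X_i-X_j|/\sqrt{\log n}},\qquad|k_a(x,x')|\le9n^2e^{-a|x-x'|/\sqrt{\log n}}.$$

*(ii) Suppose that $\delta\le1/(2J)$, that $a^2\delta^2\ge2\log(2n)$, and that the unit ball around $X_i$ contains no $\delta$-chain of $J$ points. Then, for $|x-X_i|\ge2$,*
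$$|k_a(x,X_i)|\le2n\,e^{-a^2\delta/(4J+4)}.$$

### 3.2 Transmission of remote errors

Theorem 3.2 follows from a dichotomy: for large $a$ the posterior is too diffuse, and for small $a$ remote observations ruin its mean. The next lemma gives the first half.

**Lemma 3.5.** *For all data, all $g\in L^2(B)$ and all $a,u>0$,*
$$\Pi_a(\|f-g\|_{2,B}\le u\mid Y,X)\le Cu\max\{1,n/a^d\}^{1/2}.$$
*If $a^d\ge n$ and $u$ is a sufficiently small constant $c_0$, the left side is at most $e^{-cn}$.*

For the second half, analyticity gives a bound that is sharp at the edge of the sample.

**Lemma 3.6.** *Suppose that $\max_i|X_i|\le C\log n$, that $\min_iY_i\ge-n$, and that*
$$M:=\max_iY_i\ge\exp\{(1+a)^2\log^{2d+3}n\}.$$
*Then $\|m_a\|_{2,B}\ge M^{1/2}$.*

Where the design is dense, the next theorem lets us replace $a^2$ by $a$. For a cube $Q$, let $q_a(Q)$ be the second largest of the numbers $|R_i|$ with $X_i\in Q$. Set $q_a(Q)=0$ if $Q$ contains fewer than two design points.

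**Theorem 3.7 (Harnack-type inequality).** *Let $1\le A\le n$ and $\ell=(\log n)/A$. Let $Q,Q'$ be cubes of half-side $\ell$ whose centers satisfy $|y|\le n$ and $|y-y'|\le\ell$. Assume that*
$$n\inf_{Q'}\rho\ge A^d\log^{4d+2}n.$$
*For all $n\ge n_0(d,\rho)$ and every measurable $f_0$, the following holds outside an event of probability $n^{-5}$. If $\max_i|X_i|\le n$ and $\max_i|Y_i|\le e^n$, then simultaneously for all $a\in[A,2A]$,*
$$q_a(Q)\ge1\quad\Longrightarrow\quad q_a(Q')\ge e^{-\log^3n}\,q_a(Q).$$

Crossing a distance of order $\log n$ takes $O(a)$ such steps, at a total loss of $\exp(-Ca\log^3n)$. Up to logarithms in the exponent, this matches Lemma 3.4(i).

## 4 Application to Gaussian covariates and the hierarchical prior

Let $\rho$ be the standard normal density and consider the entire function
$$f_0(x)=\exp(e^{\gamma|x|^2}).$$
It satisfies (T1) for every $\alpha$, as well as the hypothesis of Theorem 3.2(ii), with $\theta=2\gamma$. Polynomial contraction on compact sets is therefore possible exactly when $\gamma<1/d$. For $1/(2d)\le\gamma<1/d$, the best exponent at this particular function is $(1-\gamma d)/2$. For $\gamma>1/d$, every bandwidth rule is inconsistent on every cube. This is an explicit counterexample to the expectation in [19].

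The prior of [19], under which $a^d$ has a Gamma distribution, fails much earlier.

**Theorem 4.1.** *Under (A1), there is a function $f_0\in C^\infty(\mathbb R^d)$ that vanishes on $B^3$, satisfies $0\le f_0\le\exp(|V|^{2d+15})$, and has the following property. For every hyperprior $\pi$ on $a$ with $\pi([t,2t])\ge\exp(-e^t)$ for all large $t$, the hierarchical posterior satisfies*
$$\liminf_{n\to\infty}\mathbb E_0\Pi(\|f-f_0\|_{2,B}\le n\mid Y,X)=0.$$

This $f_0$ lies in $\mathcal F(\alpha,\theta,L)$ for all $\alpha,\theta>0$ and a suitable $L$. The posterior based on $\hat a$ thus contracts on $B$ at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$, while the hierarchical posterior escapes to infinity along a subsequence.

## 5 Proof of main results

Since $V$ is convex and $e^{-V}$ is integrable, $V(x)\ge c|x|-C$. Hence $\rho$ is bounded and $\int\rho^t<\infty$ for all $t>0$. By Markov's inequality and a union bound, for each $\epsilon>0$, with high probability
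$$\max_iV(X_i)\le(1+\epsilon)\log n,\qquad\max_i|X_i|\le C\log n,\qquad\max_i|\xi_i|\le\log n.\tag{6}$$
Assumption (A1) also gives
$$\sup_{V(x)\le2\log n}\ \sup_{|u|\le1}|V(x+u)-V(x)|=o(\log n).\tag{7}$$

### Proof of Theorem 3.1

The events below involve only the $X_i$ and $\xi_i$, so all bounds are uniform in $f_0$. Put $\mathcal A=\mathcal A_n\cup\{n^\kappa\}$.

*Step 1: remote observations.* We claim that, with high probability,
$$|k_a(x,X_i)|\exp\{\rho(X_i)^{-\theta}\}\le n^{-3}\qquad\text{for all }a\ge n^\kappa,\ x\in B,\ X_i\notin B^2.\tag{8}$$
The condition $\kappa>\kappa(\theta)$ says that $\theta(1-\kappa d)<\kappa$ and $\theta<2\kappa$. We can therefore fix a small $\epsilon>0$ such that
$$\begin{aligned}\theta v&\le\kappa-\epsilon&&\text{for }v\le1-\kappa d+3d\epsilon,\\ \theta v&\le2\kappa-(1-v)/d-3\epsilon&&\text{for }1-\kappa d\le v\le1+\epsilon.\end{aligned}$$
Indeed, both inequalities are affine in $v$ and are strict at the endpoints when $\epsilon=0$.

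Write $v_i=V(X_i)/\log n$, so that $\rho(X_i)^{-\theta}=n^{\theta v_i}$. If $v_i\le1-\kappa d+3d\epsilon$, then (8) follows from Lemma 3.4(i). By (6), it remains to treat $1-\kappa d+3d\epsilon<v_i\le1+\epsilon$. Set $\delta_i=n^{-(1-v_i)/d-2\epsilon}$. Then
$$\delta_i\le n^{-\epsilon},\qquad a\delta_i\ge n^\epsilon,\qquad a^2\delta_i\ge n^{\theta v_i+\epsilon}.$$
Condition on $X_i$. By (7), $n\rho\le n^{1-v_i+o(1)}$ on the unit ball around $X_i$. The intersection of that ball with any ball of radius $\delta_i$ thus has $\rho$-mass at most $n^{-1-\epsilon}$. So the expected number of $\delta_i$-chains of $J$ points in the unit ball is at most $(n+J)n^{-\epsilon(J-1)}$. Fix $J>1+3/\epsilon$. A union bound over $i$ and Lemma 3.4(ii) prove (8).

*Step 2: the variance.* By Chernoff's inequality on a grid, the following holds with high probability for all $a\in\mathcal A$. Every cube in $B^{1+\sqrt d}$ of side at least $c/(a\log^2n)$ contains a number of design points comparable to $n$ times its volume. To see this, note that there are polynomially many grid cells, each with expected count at least a constant times $\log^2n$.

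Put $\sigma_a^2=(a^d/n)\log^{2d}n$. Let $x\in B^1$ and $\|h\|_a=1$, and let $Q$ be the cube with center $x$ and half-side $1/a$. By Lemma A.1(i), some polynomial $p$ of degree at most $N=\lceil C\log n\rceil$ is within $1/n$ of $h$ on $Q$. By Lemma B.1, $|p|\ge\frac12\sup_Q|p|$ on a subcube of side $1/(2dN^2a)$. This subcube contains at least $c/\sigma_a^2$ design points. Averaging $p^2$ over them gives
$$h(x)^2\le C\sigma_a^2\Big\{1+\sum_ih(X_i)^2\Big\}.$$
By (5) and Cauchy–Schwarz,
$$|k_a(x,x')|\le C\sigma_a^2\qquad(x,x'\in B^1).\tag{9}$$

Given $X$, the centered posterior process $f-m_a$ and the noise term $\sum_i\xi_ik_a(\cdot,X_i)$ are centered Gaussian processes. Their covariances correspond to $(I+S)^{-1}$ and $(I+S)^{-1}S(I+S)^{-1}$, so both are dominated by $k_a$, and hence by $K_a$. By (9) and Lemma B.3, each has supremum norm on $B$ at most $C\sigma_a\sqrt{\log n}$, except with probability $1/n$.

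*Step 3: the bias.* Let $a\in\mathcal A$, $a\ge n^\kappa$ and $x\in B$. Use (9) within distance $(\log^2n)/a$ of $x$, and Lemma 3.4(i) beyond that distance. This gives
$$\sum_i|k_a(x,X_i)|\le C\log^{4d}n,\qquad\int|k_a(x,x')|\,dx'\le Cn^{-1}\log^{4d}n.\tag{10}$$
Let $f_1=\chi f_0$, where $0\le\chi\le1$ is smooth, equals one on $B^2$ and is supported in the interior of $B^3$. By (8), the contribution of $f_0-f_1$ to $m_a(x)$ is at most $L/n^2$.

Take a real even Schwartz function $\psi$ whose Fourier transform has compact support and equals one near zero. Dividing Fourier transforms gives $\psi=e^{-|\cdot|^2}*\phi$ with $\phi$ a Schwartz function. Write $\psi_a=a^d\psi(a\,\cdot)$, and similarly $\phi_a$, and put $h=\psi_a*f_1$. All moments of $\psi$ of positive order vanish, so $\|f_1-h\|_\infty\le Ca^{-\alpha}$. Moreover,
$$h=\int K_a(\cdot,x')g(x')\,dx',\qquad g=a^d\phi_a*f_1\in L^1,\qquad\|g\|_\infty\le Ca^d.$$
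Consequently,
$$h-\sum_ih(X_i)k_a(\cdot,X_i)=(I+S)^{-1}h=\int k_a(\cdot,x')g(x')\,dx'.$$
Apply the first bound in (10) to $f_1-h$ and the second to $g$, and add the noise bound from Step 2. With high probability,
$$\|m_a-f_0\|_{\infty,B}\le C\{a^{-\alpha}+(a^d/n)^{1/2}\}\log^{4d}n\le t_a\qquad(a\in\mathcal A,\ a\ge n^\kappa).\tag{11}$$
The last inequality uses $\kappa\ge1/(2\alpha+d)$.

*Step 4: conclusion.* For $a=n^\kappa$, combine (11) with Step 2. For $\hat a$, let $a_*$ be the least element of $\mathcal A_n$ that is at least $n^\kappa$. By (11), $a_*$ meets the condition defining $\hat a$. Hence $\hat a\le a_*$ and
$$\|m_{\hat a}-f_0\|_{\infty,B}\le\|m_{\hat a}-m_{a_*}\|_{\infty,B}+t_{a_*}\le3t_{a_*}.$$
Step 2 holds on the whole grid, so $\|f-m_{\hat a}\|_{\infty,B}\le t_{\hat a}\le t_{a_*}$ with posterior probability at least $1-1/n$. ∎

### Proof of Lemma 3.4

(i) By scaling, take $a=1$. Let $W\sim\mathrm N(0,2I_d)$ and $|\eta|=(\log n)^{-1/2}$. Completing the square gives
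$$e^{\eta\cdot u-|u|^2}=e^{|\eta|^2/4}\,\mathbb E\,e^{\mathrm iW\cdot(u-\eta/2)}.$$
Let $E=\operatorname{diag}(e^{\eta\cdot X_j})$. For a real unit vector $v$,
$$v^{\mathrm T}EGE^{-1}v=e^{|\eta|^2/4}\,\mathbb E\Big[\cos(W\cdot\eta/2)\Big|\sum_jv_je^{\mathrm iW\cdot X_j}\Big|^2\Big]\ge-e^{|\eta|^2/4}\,n\,\mathbb P(|W\cdot\eta|>\pi).$$
The probability is at most $2n^{-\pi^2/4}$, so the right side is at least $-1/2$. Thus $EPE^{-1}=(I+EGE^{-1})^{-1}$ has operator norm at most $2$. Taking $\eta$ in the direction of $X_i-X_j$ proves the bound on $P_{ij}$. The bound on $k_a$ follows from its formula, the triangle inequality, and $e^{-t^2}\le2e^{-t/\sqrt{\log n}}$ for $t\ge0$.

(ii) Call a pair $(j,l)$ *short* if $|X_j-X_l|\le\delta$, and *long* otherwise. Give a short pair cost zero and a long pair cost $a^2|X_j-X_l|^2/2$. Let $\varphi_j$ be the least cost of a path from $i$ to $j$, and now put $E=\operatorname{diag}(e^{\varphi_j})$.

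The entries of $EGE^{-1}-G$ vanish at short pairs. At long pairs they are at most $e^{-a^2\delta^2/2}\le1/(2n)$ in absolute value. This matrix thus has norm at most $1/2$. As $I+G\succeq I$, we obtain $\|EPE^{-1}\|\le2$, and so $|P_{ji}|\le2e^{-\varphi_j}$.

Suppose $|X_j-X_i|\ge1$. Follow an optimal simple path from $i$ until it first leaves the open unit ball around $X_i$. Every run of short steps has fewer than $J$ steps. If there are $k$ long steps, of total length $D\ge k\delta$, then
$$1\le D+J\delta(k+1)\le(J+1)D+1/2.$$
Hence $\varphi_j\ge a^2\delta D/2\ge a^2\delta/(4J+4)$.

If instead $|X_j-X_i|<1$, then $K_a(x,X_j)\le e^{-a^2}$ and $|P_{ji}|\le1$. Summing $K_a(x,X_j)P_{ji}$ over $j$ completes the proof. ∎

### Proof of Lemma 3.5

Taking $h=K_a(\cdot,x)$ in (5) gives $k_a(x,x)\ge\{1+\sum_iK_a(x,X_i)^2\}^{-1}$. By Jensen's inequality,
$$v:=\int_Bk_a(x,x)\,dx\ge\frac{c}{1+Cna^{-d}}\ge c\min\{1,a^d/n\}.$$
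Let $\lambda_j$ be the eigenvalues of the posterior covariance on $L^2(B)$, so that $\sum_j\lambda_j=v$. The Laplace transform of a squared normal variable is largest when its mean is zero. Hence, for every $t>0$,
$$\Pi_a(\|f-g\|_{2,B}\le u\mid Y,X)\le e^{tu^2}\prod_j(1+2t\lambda_j)^{-1/2}.$$
The product is at most $(1+2tv)^{-1/2}$, and $t=u^{-2}$ gives the first claim.

If $a^d\ge n$, then $\lambda_j\le\int K_a(0,x)\,dx\le\pi^{d/2}/n$. Take $t=n/(2\pi^{d/2})$ and use $\log(1+x)\ge x/2$ on $[0,1]$. The bound becomes $\exp\{t(u^2-v/2)\}$, and $v\ge c$. ∎

### Proof of Lemma 3.6

Let $Y_j=M$. The entries of $G$ lie in $[0,1]$, so $(GY)_j\ge M-n^2\ge M/2$. Cauchy–Schwarz gives $Y^{\mathrm T}GY\ge(GY)_j^2\ge M^2/4$. Therefore
$$\sum_iY_im_a(X_i)=Y^{\mathrm T}G(I+G)^{-1}Y\ge\frac{M^2}{4(n+1)}.$$
Since $|Y_i|\le M$, some $X_i$ satisfies $|m_a(X_i)|\ge M/n^3$.

The function $h=m_a/(\sqrt nM)$ has $\|h\|_a\le1$ and $|h(X_i)|\ge n^{-4}$. Apply Lemma A.1(ii) with $Q=T=B$ and $\Lambda=C\log n$. It gives
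$$\|h\|_{\infty,B}\ge\exp\{-C(1+a)^2\log^{2d+2}n\,\log\log n\}\ge M^{-o(1)},$$
uniformly in the admissible $a$. Also $1+a\le M^{o(1)}$, so (4) yields $\|m_a\|_{2,B}\ge M^{1-o(1)}$. ∎

### Proof of Theorem 3.7

Put $\eta=e^{-\log^3n}$ and $\delta=n^{-\beta}$. The constant $\beta$ is chosen at the end.

*Step 1: reduction to two observations.* Partition $Q'$ into congruent cubes of side between $\ell/(2\log^5n)$ and $\ell/\log^5n$. Each has expected count at least $2^{-d}\log^2n$. Outside an event of probability $n^{-6}$, each contains at least four design points.

Suppose the asserted implication fails at some $a$. Two indices then carry the two largest residuals in $Q$, and all residuals in $Q'$, with at most one exception, are smaller than $\eta q_a(Q)$ in absolute value. At the price of a factor $n^3$ in probability, we may make the following assumptions:

- the two indices are $1$ and $2$;
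- their first coordinates satisfy $X_{1,1}\le X_{2,1}$;
- the exceptional index, if there is one, belongs to $\{1,2,3\}$.

Let $T=\{i\ge4:X_i\in Q'\}$. Then
$$|R_i|\le\eta\min\{|R_1|,|R_2|\}\qquad(i\in T).\tag{12}$$

Condition on $(X_i,Y_i)_{i\ge3}$. We need only consider values that obey the bounds in the theorem and for which $\{X_i:i\in T\}$ meets every cell of the partition. A superscript $-$ marks quantities computed from these $n-2$ observations. Rearranging $(I+S)m_a=\sum_iY_iK_a(\cdot,X_i)$ gives
$$m_a=m_a^-+R_1k_a^-(\cdot,X_1)+R_2k_a^-(\cdot,X_2).$$
Thus $(R_i)_{i\in T}=\Psi(a,X_1,X_2,R_1,R_2)$, where
$$\Psi(a,z_1,z_2,u_1,u_2)=\big(Y_i-m_a^-(X_i)-u_1k_a^-(X_i,z_1)-u_2k_a^-(X_i,z_2)\big)_{i\in T}.$$
We treat $u_1,u_2$ as free variables, which removes $f_0$ from the argument. Let $\Delta\subset\mathbb R^{2d+3}$ be the compact set defined by
$$a\in[A,2A],\qquad z_1,z_2\in Q,\qquad z_{2,1}-z_{1,1}\ge3\delta,\qquad1\le u_1^2,u_2^2\le ne^{2n}.$$
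Write $u_*=\min\{|u_1|,|u_2|\}$. The event that $X_1,X_2\in Q$ and $|X_{2,1}-X_{1,1}|<3\delta$ has probability at most $n\delta$. Off this event, failure and (12) imply that $(a,X_1,X_2,R_1,R_2)$ is a point of $\Delta$ at which $|\Psi|\le\sqrt n\,\eta u_*$.

*Step 2: a semialgebraic enlargement.* In the formulas for $m_a^-$ and $k_a^-$, replace each exponential $e^{-w}$, with $w=a^2|x-x'|^2$, by its Taylor polynomial of degree $n^5$. Since $w\le Cn^4$, each replacement has error at most $e^{-n^5}$. The modified matrix $I+\widetilde G^-$ therefore remains invertible, and the resulting function $\widetilde\Psi$ satisfies
$$|\widetilde\Psi-\Psi|\le n^Ce^{n-n^5}\le\eta\qquad\text{on }\Delta.$$
By Cramer's rule, the entries of $\det(I+\widetilde G^-)\widetilde\Psi$ are polynomials of degree at most $Cn^6$ in $(a,z,u)$. Hence
$$\Sigma=\{(a,z,u)\in\Delta:\ |\widetilde\Psi|\le2\sqrt n\,\eta u_*\}$$
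is defined by a bounded number of non-strict polynomial inequalities of degree at most $Cn^6$. It contains the failure points from Step 1, and $|\Psi|\le3\sqrt n\,\eta u_*$ on $\Sigma$.

*Step 3: the bandwidth determines the two locations.* Let $(a,z,u)$ and $(a,z',u')$ be points of $\Sigma$ with the same $a$, labeled so that $u_*\ge u'_*$. The function
$$g=\sum_{j=1}^2\{u_jk_a^-(\cdot,z_j)-u'_jk_a^-(\cdot,z'_j)\}$$
satisfies $\max_{i\in T}|g(X_i)|\le6\sqrt n\,\eta u_*$.

Suppose that $z_1$ or $z_2$ were at distance at least $\delta$ from the other three points. Lemma A.2 would then give
$$\max_{i\in T}|g(X_i)|\ge\delta^3e^{-C\log^2n}u_*,$$
a contradiction for large $n$. So each of $z_1,z_2$ is within $\delta$ of one of $z'_1,z'_2$. In both pairs the first coordinates are ordered with a gap of at least $3\delta$. It follows that
$$|z_1-z'_1|<\delta,\qquad|z_2-z'_2|<\delta.\tag{13}$$

*Step 4: counting over bandwidths.* Regard $z=(z_1,z_2)$ as a vector with coordinates $z^{(1)},\dots,z^{(2d)}$. For $1\le j\le2d$ and $t\in\delta\mathbb Z$, let $I_{j,t}$ be the projection of $\Sigma\cap\{z^{(j)}\le t\}$ onto the $a$-axis. By Milnor's bound (Lemma B.2), $I_{j,t}$ is a union of at most $n^C$ intervals, where $C$ does not depend on $\beta$. There are at most $C(1+\ell/\delta)$ distinct sets $I_{j,t}$.

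The endpoints of these intervals divide $[A,2A]$ into at most $n^C/\delta$ points and open intervals. On each piece, membership in every $I_{j,t}$ is constant. So either all fibers of $\Sigma$ over the piece are empty, or the minimum of each $z^{(j)}$ over the fiber stays in one interval of length $\delta$. By (13), all $z$ lying over the piece belong to a single cube of side $2\delta$.

The projection of $\Sigma$ onto $z$ thus has volume at most
$$n^C\delta^{-1}(2\delta)^{2d}\le n^C\delta.$$
Conditionally, $(X_1,X_2)$ has the bounded density $\rho\otimes\rho$. The total failure probability is therefore at most $n^{-6}+n^C\delta$, with $C$ still independent of $\beta$. Take $\beta=C+6$. ∎

### Proof of Theorem 3.2

Since $k_a(x,x)\le1$ and $f_0$ is bounded on $B$, Markov's inequality gives
$$\|m_a\|_{2,B}\ge3n\quad\Longrightarrow\quad\Pi_a(\|f-f_0\|_{2,B}\le n\mid Y,X)\le C/n^2.\tag{14}$$

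*Part (ii).* Fix a small $\epsilon>0$ and choose $y$ on the half-line with $V(y)=(1-\epsilon)\log n$. By (7), with high probability the unit ball around $y$ contains a design point, and then $\max_iY_i\ge\exp(n^{\theta(1-2\epsilon)})$. Lemma 3.6 and (14) cover all $a\le n^{\theta(1-3\epsilon)/2}$.

For larger $a$, use Lemma 3.5. If $\theta\le2/d$, it bounds the mass of the ball of radius $n^{-t}$ by
$$Cn^{-t+1/2-\theta d(1-3\epsilon)/4},$$
which tends to zero for small $\epsilon$. If $\theta>2/d$, then for small $\epsilon$ all the remaining $a$ satisfy $a^d\ge n$, and the second assertion of Lemma 3.5 applies.

*Part (i), $\theta\ge1/d$.* Here $s(\theta)=(2-\theta d)/4$. Apply part (ii) to a smooth $f_0$ that vanishes on $B^3$, satisfies $0\le f_0\le\exp(\rho^{-\theta})$, and is at least $\frac12\exp(\rho^{-\theta})$ outside a compact set.

*Part (i), $\theta<1/d$.* We first describe a gluing construction. Let $g_n\ge0$ be smooth functions supported in unit balls whose centers tend to infinity. Choose $n_1<n_2<\cdots$ so quickly that:

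- the supports of the $g_{n_k}$ are disjoint from each other and from $B^3$;
- $\sup g_{n_j}\le n_k$ for $j<k$;
- the support of $g_{n_{k+1}}$ has $\rho$-mass at most $2^{-k}/n_k$.

Then $f_0=\sum_kg_{n_k}$ is smooth. Along $n=n_k$, with high probability,
$$Y_i\ge-n,\qquad|Y_i-g_n(X_i)|\le2n\qquad\text{for all }i.\tag{15}$$

Let $\kappa=\kappa(\theta)=\theta/(1+\theta d)$, so that $\theta(1-\kappa d)=\kappa$. Choose $y_n$ with $V(y_n)=(1-\kappa d)\log n$, and define $M$ by
$$\log M=\inf_{|x-y_n|\le1}\rho(x)^{-\theta}=n^{\kappa+o(1)}.$$
Let $g_n=M\psi(\cdot-y_n)$, where $0\le\psi\le1$ is smooth, is supported in the unit ball, and equals one on the ball of radius $1/2$. The glued function belongs to $\mathcal F(\alpha,\theta,1)$ for all $\alpha$.

Fix $t>s(\theta)$ and a small $\epsilon>0$. Lemma 3.5 covers $a\ge n^{\kappa-\epsilon}$. Lemma 3.6 and (14) cover $a\le n^{\kappa/3}$. Cover the remaining range by $O(\log n)$ intervals $[A,2A]$ with $n^{\kappa/3}\le A\le n^{\kappa-\epsilon}$.

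For each such $A$, put $\ell=(\log n)/A$. Place cubes $Q_0,\dots,Q_J$ of half-side $\ell$ along the segment from $y_n$ to the center of $B$, with successive centers at most $\ell$ apart. We can take $Q_0$ centered at $y_n$, $Q_J\subset B$ and $J\le CA$. By convexity and (7), $n\rho\ge n^{\kappa d-o(1)}$ on all these cubes. Thus, with high probability, the conclusion of Theorem 3.7 holds for every consecutive pair and every $A$.

With high probability, each $Q_0$ also contains two design points that are at least $\ell/2$ apart and at least $\ell/2$ from its boundary. If $X_i$ is one of them, then
$$M/2\le Y_i=R_i+\sum_jG_{ij}R_j.$$
So $G_{ij}|R_j|\ge M/(4n)$ for some $j$. Since $|R_j|\le|Y|\le2\sqrt nM$, this forces $G_{ij}\ge n^{-2}$, and hence
$$|X_i-X_j|\le\sqrt{2\log n}/a<\ell/4.$$
The two choices of $i$ therefore give distinct indices $j$, both with $X_j\in Q_0$. Thus $q_a(Q_0)\ge M/(4n)$. Iterating Theorem 3.7 gives, for all $a\in[A,2A]$,
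$$q_a(Q_J)\ge\frac M{4n}\exp(-CA\log^3n)=M^{1-o(1)}.$$
All the intermediate lower bounds exceed one, as that theorem requires.

The responses in $B$ are at most $2n$ in absolute value, so $\|m_a\|_{\infty,B}\ge M^{1-o(1)}$. Since $\|m_a\|_a\le2\sqrt nM$, (4) gives $\|m_a\|_{2,B}\ge M^{1-o(1)}$. Now apply (14). ∎

### Proof of Theorem 4.1

Put $b=\log n$ and $M=\exp(b^{2d+14})$, and choose $y_n$ with $n\rho(y_n)=b^{d+1}$. Take a smooth, compactly supported $0\le\psi\le1$ such that
$$\int(\psi(u)-e^{-|u|^2})^2du\le I_0/100,\qquad I_0:=\int\psi^2.$$
Glue the functions $g_n(x)=M\psi(b(x-y_n))$ as in the preceding proof, and work along the resulting subsequence. On the support of $g_n$ we have $V=(1+o(1))b$, so $f_0\le\exp(|V|^{2d+15})$.

By convexity and (7), the ratio $\rho(y_n+u/b)/\rho(y_n)$ tends to one locally uniformly in $u$, and it is at most $e^{o(1)|u|}$ everywhere. For bounded $\phi$ with Gaussian decay, Chebyshev's inequality therefore gives
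$$b^{-1}\sum_i\phi(b(X_i-y_n))\to\int\phi\qquad\text{in probability}.$$
Let $w_i=\psi(b(X_i-y_n))$. Then $|w|^2=(I_0+o_P(1))b$. By (15), uniformly in $a$,
$$Y^{\mathrm T}PY=M^2\{w^{\mathrm T}Pw+o_P(1)\}.$$

For $a\in[b,2b]$, use $h=K_b(\cdot,y_n)$ in (5). The spectral density of $K_b$ is at most $2^d$ times that of $K_a$, so $\|h\|_a^2\le2^d$. With high probability, $w^{\mathrm T}Pw\le I_0b/50$ for all these $a$.

The expected number of pairs of design points in the support of $g_n$ at distance below $b^{-4}$ is $O(b^{2-3d})=o(1)$. When there is no such pair and $a\ge b^5$, the corresponding off-diagonal entries of $G$ are at most $e^{-b^2}$. Then $w^{\mathrm T}(I+G)w\le3|w|^2$, and Cauchy–Schwarz gives
$$w^{\mathrm T}Pw\ge|w|^2/3\ge I_0b/4.$$

The marginal likelihood of $a$ is proportional to $\det(I+G)^{-1/2}\exp(-Y^{\mathrm T}PY/2)$. We have $1\le\det(I+G)\le2^n$ and $\pi([b,2b])\ge e^{-n}$. With high probability, the posterior mass of $\{a\ge b^5\}$ is therefore at most $(2e)^ne^{-cM^2}\to0$.

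Finally, $\max_iw_i\ge|w|/\sqrt n$ gives $\max_iY_i\ge M/n$. Lemma 3.6 thus applies to every $a\le b^5$, and (14) completes the proof. ∎

## Appendix

### A Two lemmas on the space $\mathbb H_a$

A subset $T$ of a cube is *$\gamma$-dense* if every point of the cube is within $\gamma$ of $T$ in the maximum norm. The first lemma is a propagation of smallness estimate of classical type.

**Lemma A.1.** *Let $\|h\|_a\le1$, let $Q$ be a cube with center $y$ and half-side $\ell$, and let $\Lambda\ge\sqrt d$. Put $U=\{z\in\mathbb C^d:|z-y|\le\Lambda\ell\}$.*

*(i) For every $\lambda\ge2$, the Taylor polynomial $p$ of $h$ at $y$ of total degree $N$ satisfies*
$$\sup_U|h-p|\le e^{2\lambda^2\Lambda^2a^2\ell^2}\lambda^{-N}.$$

*(ii) Suppose that $\sup_U|h|\ge e^{-H}$ with $H\ge0$. Put $\lambda=e(3\Lambda)^d$ and $N=\lceil H+2+2\lambda^2\Lambda^2a^2\ell^2\rceil$. If $T$ is $\ell/(2dN^2)$-dense in $Q$, then $\sup_T|h|\ge\lambda^{-N}$.*

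*Proof.* For (i), apply Cauchy's estimates to $t\mapsto h(y+t(z-y))$ on $|t|\le\lambda$, using (3), and sum the tail of the series at $t=1$.

For (ii), let $\epsilon$ be the bound in (i), and put $D=(3\Lambda)^{dN}$. The choice of $N$ gives $D\epsilon\le e^{-H-2}$. Lemma B.1 gives $\sup_Q|p|\le2\sup_T|p|$ and $\sup_U|p|\le D\sup_Q|p|$. Hence
$$e^{-H}\le\epsilon+2D\big(\sup_T|h|+\epsilon\big)\le2D\sup_T|h|+\tfrac12e^{-H}.$$
Thus $\sup_T|h|\ge e^{-H}/(4D)\ge\lambda^{-N}$. ∎

The second lemma is a quantitative linear independence statement for sections of the posterior covariance. Three of its four points may be arbitrarily close to each other.

**Lemma A.2.** *Let $A,\ell,Q,Q'$ be as in Theorem 3.7, let $a\in[A,2A]$, and let $T$ be $\ell/\log^5n$-dense in $Q'$. Let $k_a$ be the posterior covariance for any design of at most $n$ points. Suppose that $z_1,\dots,z_4\in Q$ and $|z_1-z_j|\ge\delta$ for $j\ne1$, where $0<\delta\le1$. Then, for all $u\in\mathbb R^4$,*
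$$\sup_{x\in T}\Big|\sum_{j=1}^4u_jk_a(x,z_j)\Big|\ge\delta^3e^{-C\log^2n}|u_1|.$$

*Proof.* Put $\mu=\sum_ju_jK_a(\cdot,z_j)$ and $g=(I+S)^{-1}\mu=\sum_ju_jk_a(\cdot,z_j)$. The function
$$h(x)=K_a(x,z_1)\prod_{j=2}^4\Big\{1-\frac{(x-z_1)\cdot(z_j-z_1)}{|z_j-z_1|^2}\Big\}$$
equals one at $z_1$ and vanishes at the other three points. By (2) and $a\ge1$, we have $\|h\|_a\le C\delta^{-3}$. Hence
$$|u_1|=|\langle\mu,h\rangle|\le C\delta^{-3}\|\mu\|_a.$$
It therefore suffices to show that $\sup_T|g|\ge e^{-C\log^2n}$ when $\|\mu\|_a=1$. In that case $\|g\|_a\le1$ and $\langle g,\mu\rangle\ge1/(n+1)$.

Let $y$ be the center of $Q$. Put $r=a\ell\in[\log n,2\log n]$ and $\zeta_j=a(z_j-y)$, and define
$$M_\nu=\sum_ju_je^{-|\zeta_j|^2}\zeta_j^\nu.$$
We claim that $|M_\nu|\le(6r)^{|\nu|}$. For $|\nu|\le3$, this follows from (2), because $\nu!\le2^{|\nu|}$. For $|\nu|\ge4$, write $x^\nu=x^{\nu'}x_{i_1}x_{i_2}x_{i_3}x_{i_4}$. The polynomial $x^{\nu'}\prod_{j=1}^4(x_{i_j}-\zeta_{j,i_j})$ vanishes at all four points $\zeta_j$. Expanding it and using induction gives
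$$|M_\nu|\le\sum_{s=1}^4\binom4sr^s(6r)^{|\nu|-s}=\{(7/6)^4-1\}(6r)^{|\nu|}\le(6r)^{|\nu|}.$$

Write $g(y+\zeta/a)=e^{-\zeta\cdot\zeta}\,\Gamma(\zeta)$, where $\Gamma(\zeta)=\sum_\nu\Gamma_\nu\zeta^\nu$ is entire. Cauchy's estimates on the polydisc $\mathbb D$ of radius $12r$ give
$$\frac1{n+1}\le\langle g,\mu\rangle=\sum_\nu\Gamma_\nu M_\nu\le2^d\sup_{\mathbb D}|\Gamma|.$$
So $|g(w)|\ge e^{-C\log^2n}$ at some $w\in\mathbb C^d$ with $|w-y|\le12\sqrt d\,\ell$. Apply Lemma A.1(ii) on $Q'$ with $\Lambda=12\sqrt d+1$. There $\lambda$ is a constant and $N\le C\log^2n$, so $T$ is dense enough and the claim follows. ∎

### B Some useful results

Applying the Markov and Bernstein inequalities [2] in each variable gives the following.

**Lemma B.1.** *Let $p$ be a polynomial of degree at most $N$, and let $Q$ be a cube with center $y$ and half-side $\ell$. Then $\sup_Q|\partial_jp|\le(N^2/\ell)\sup_Q|p|$. If $\Lambda\ge1$ and $z\in\mathbb C^d$ satisfies $|z-y|\le\Lambda\ell$, then $|p(z)|\le(3\Lambda)^{dN}\sup_Q|p|$.*

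**Lemma B.2** (Milnor [10, Theorem 3]). *Let a subset of $\mathbb R^m$ be defined by polynomial inequalities $p_1\ge0,\dots,p_k\ge0$, and put $D=\sum_j\deg p_j$. The set has at most $\frac12(2+D)(1+D)^{m-1}$ connected components.*

The next lemma follows from Dudley's entropy bound and Gaussian concentration [4, 9].

**Lemma B.3.** *Let $Z$ be a continuous centered Gaussian process on $B$. Suppose that $\mathbb EZ(x)^2\le\sigma^2$, where $\sigma^2\ge1/n$, and that $\mathbb E\{Z(x)-Z(x')\}^2\le2n^2|x-x'|^2$. Then $\mathbb P(\|Z\|_{\infty,B}>C\sigma\sqrt{\log n})\le1/n$.*

**Lemma B.4** (Stone [15]; see also [17]). *Consider model (1) with bounded $\rho$, and let $t>\alpha/(2\alpha+d)$. No estimator has $L^2(B)$ error $O_P(n^{-t})$ uniformly over the functions supported in $B$ with $C^\alpha$ norm at most one.*
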